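# A Shortest-Vector Proof of the Pareto-STARC Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto-STARC, introduced by Panda and Skalse, compares two vector rewards through the unit extreme rays of their projected objective cones. Their main theorem says that it is a pseudometric which vanishes exactly when the rewards induce the same Pareto relation on policies. This note proves that theorem at full strength, together with the relation-equivalence theorem beneath it and the margin identity beside it.

The proof uses the shortest vector in the convex hull of a finite set. For one choice of the set, this vector is a policy step on which the two rewards disagree. For another, it converts Hausdorff distance into margin discrepancy. Extreme rays are handled by the triangle inequality. No cone has to be proved closed, and no theorem of convex analysis or occupancy-polytope theory is imported.

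## 1 Introduction

### 1.1 The problem

Write PS for Panda and Skalse [2026]. Their main result is the Pareto-STARC zero-set theorem (PS Theorem 8.2). It rests on a characterization of the Pareto relation by a cone (PS Theorem 7.2). Its safety guarantees come from a margin identity (PS Theorem 8.5).

The proofs in PS delegate their main steps to general facts about relative interiors, closed cones, bipolars, extreme rays, and support functions. The question here is:

> *How little is needed when every step must be proved?*

### 1.2 Main answer

One inequality supplies all the duality. If $p$ is a shortest vector in the convex hull of a finite set $X$, then $x^\top p\ge\|p\|^2$ for every $x\in X$. It is used in two ways.

- **Policy relations:** take $X$ to be the objectives of one family together with the negative of an objective outside their cone.
- **Distances:** take $X$ to be the unit extreme rays of one family, shifted by a point of the other family's body.

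### 1.3 Positive results

The following are proved under the hypotheses of PS.

1. Two finite reward families have the same Pareto relation exactly when they have the same cone, pointed or not (theorem 5.3).
2. Pareto-STARC is the uniform distance between margin functions (theorem 6.2).
3. Pareto-STARC is a pseudometric whose zero set is equality of Pareto relations (theorem 6.3, the main theorem).

The scalar reduction, selector certificate, and reversal bound follow at once (corollary 6.4).

### 1.4 Theorem dependencies

The four lemmas use only linear algebra and the existence of extrema on compact sets. Theorem 5.3 uses lemmas 4.1, 5.1, and 5.2. Theorem 6.2 uses lemmas 5.1 and 6.1. Theorem 6.3 joins the two branches.

## 2 Related Work and the Novelty Boundary

### 2.1 Reward equivalence and incomplete preferences

Skalse and Abate [2022, Theorem 2.6] characterize the scalar rewards that share a policy order. STARC turns that equivalence into the zero set of a distance [Skalse et al., 2024]. The vector construction, and the theorems reproved here, are due to PS.

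Relation equivalence has an antecedent in decision theory. An expected multi-utility representation is unique up to the closed cone generated by its utilities and the constants [Dubra et al., 2004]. McCarthy et al. [2021, Proposition 5.5] give a version for general mixture spaces. Recovering the PS statement from these results still requires the convexity of the occupancy set and the closedness of finitely generated cones.

### 2.2 Shortest vectors and theorems of the alternative

Lemma 5.1 is the classical optimality condition for the nearest point of a polytope [Wolfe, 1976], a quantitative form of Gordan's theorem. Désidéri [2012] uses the same vector as a common descent direction for several objectives.

Lemma 5.2 is Farkas' lemma. The closest earlier argument is that of Naiman and Scheinerman [2017, Section 2.2], who deduce the pointed case from Gordan's theorem by adjoining the negated target. That idea is borrowed here. They treat other cones through a direct-sum decomposition, which is replaced below by deleting one line at a time. A related elimination appears in von Stengel [2022].

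Other short proofs of Farkas' lemma exist. Kager [2022] first proves closedness, using subsequences of minimal-support representations, and then takes a nearest point. Bartl [2012] argues by algebraic induction.

### 2.3 Flows and extreme rays

Recovering a policy by normalizing a flow is standard [Puterman, 1994, Section 6.9] and is also used by PS. Lemma 6.1 is the classical generation of a pointed cone by its extreme rays. Its proof is a finite version of a device from Choquet theory: choose the representation that maximizes a suitably convex functional [Phelps, 2001]. Theorem 6.2 is an instance of the support-function formula for Hausdorff distance [Schneider, 2014, Section 1.8].

### 2.4 What is claimed

> The contribution is a complete proof of the PS theorems with fewer ingredients. Closedness and relative interiors are removed, and the two duality theorems used by PS are replaced by one elementary inequality.

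The individual devices are not new. All citations above give credit, and none is a premise of a proof. Section 7 makes the comparison explicit.

## 3 Mathematical Setting

### 3.1 Environment

Fix a finite Markov decision process $(\mathcal S,\mathcal A,\tau,\mu,\gamma)$ with $0<\gamma<1$ and every state reachable. Policies are stationary and may randomize. The occupancy of a policy, and its return under a reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$, are

$$\eta^\pi(s,a)=\sum_{t\ge0}\gamma^t\,\mathbb P(S_t=s,\ A_t=a\mid\pi),\qquad J_r(\pi)=r^\top\eta^\pi. \tag{1}$$

Rewards that depend on the next state enter through their conditional expectations. Let $L$ be the span of all differences $\eta^\pi-\eta^{\pi'}$, and let $P_L$ be the orthogonal projection onto $L$. Unmarked norms are Euclidean.

### 3.2 Cones and Pareto relations

For a finite reward family $R$, put

$$U_R=\left\{\frac{P_Lr}{\|P_Lr\|}: r\in R,\ P_Lr\ne0\right\},\qquad K_R=\operatorname{cone}U_R,\qquad C_R=\{v\in L: k^\top v\ge0\ \ \forall k\in K_R\}.$$

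Here $\operatorname{cone}$ denotes the set of nonnegative combinations, and $\operatorname{cone}\emptyset=\{0\}$.

Write $\pi\succeq_R\pi'$ when $J_r(\pi)\ge J_r(\pi')$ for every $r\in R$. Since $r^\top v=(P_Lr)^\top v$ for $v\in L$,

$$\pi\succeq_R\pi'\iff\eta^\pi-\eta^{\pi'}\in C_R. \tag{2}$$

### 3.3 The metric and its domain

A cone $K$ is *pointed* if $K\cap(-K)=\{0\}$. Let $E(K)$ be its set of *unit extreme rays*. These are the unit vectors $e\in K$ such that $e=y+z$ with $y,z\in K$ forces $y$ and $z$ to be nonnegative multiples of $e$.

The *metric domain* consists of the finite families $R$ for which $K_R$ is nonzero and pointed. On this domain, define

$$B_R=\operatorname{conv}E(K_R),\qquad m_R(v)=\min_{e\in E(K_R)}e^\top v\quad(v\in L),$$

$$d_{\mathrm{PSTARC}}(R,S)=\max\Big\{\sup_{b\in B_R}\operatorname{dist}(b,B_S),\ \sup_{b\in B_S}\operatorname{dist}(b,B_R)\Big\}.$$

Lemma 6.1 shows that $E(K_R)$ is finite and nonempty. On unit vectors, $m_R$ is the margin defined by PS.

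## 4 Occupancy Geometry

Let $\pi_0$ be the uniformly random policy.

**Lemma 4.1 (Every direction is a policy step).** *For each $v\in L$ there are $\epsilon>0$ and a policy $\pi$ with $\eta^\pi=\eta^{\pi_0}+\epsilon v$.*

*Proof.* Put $F_x(s)=\mu(s)+\gamma\sum_{s',a'}\tau(s\mid s',a')\,x(s',a')$. Splitting off the term $t=0$ in (1) shows that $\eta^\pi$ solves

$$x(s,a)=\pi(a\mid s)\,F_x(s). \tag{3}$$

The solution is unique, because the right side is a $\gamma$-contraction in the $\ell_1$ norm. Summing over $a$ gives $\sum_a x(s,a)=F_x(s)$. This affine equation holds for all occupancies, and hence throughout $\eta^{\pi_0}+L$.

By reachability, every coordinate of $\eta^{\pi_0}$ is positive. The same is true of $x=\eta^{\pi_0}+\epsilon v$ for small $\epsilon>0$. Then $\pi(a\mid s)=x(s,a)/F_x(s)$ is a policy for which $x$ solves (3), so $x=\eta^\pi$. □

## 5 Pareto Policy Geometry

### 5.1 The shortest vector

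**Lemma 5.1 (Shortest vector).** *Let $X\subset L$ be finite and nonempty, and let $p$ be a shortest vector in $\operatorname{conv}X$. Then $x^\top p\ge\|p\|^2$ for every $x\in X$, and*

$$\|p\|=\max_{v\in L,\ \|v\|\le1}\ \min_{x\in X}x^\top v. \tag{4}$$

*Proof.* On $[0,1]$, the function $t\mapsto\|p+t(x-p)\|^2$ is smallest at $0$. Its derivative there, $2(x-p)^\top p$, is therefore nonnegative.

It follows that $\min_x x^\top v\ge\|p\|$ for $v=p/\|p\|$, or for $v=0$ if $p=0$. Conversely, $p$ is an average of points of $X$, so $\min_x x^\top v\le p^\top v\le\|p\|$ whenever $\|v\|\le1$. □

### 5.2 A separating step

For a finite set $U$ of nonzero vectors,

$$0\in\operatorname{conv}U\quad\Longrightarrow\quad\operatorname{cone}U\text{ contains the line }\mathbb Rw\text{ for some }w\in U. \tag{5}$$

Indeed, in a vanishing convex combination, choose $w$ of positive weight and solve for $-w$.

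**Lemma 5.2 (Separating step).** *Let $U\subset L\setminus\{0\}$ be finite, let $K=\operatorname{cone}U$, and let $q\in L\setminus K$. Then some $v\in L$ has $q^\top v<0$ and $u^\top v\ge0$ for all $u\in U$.*

*Proof.* Let $p$ be a shortest vector in $\operatorname{conv}(U\cup\{-q\})$. If $p\ne0$, then $v=p$ works by lemma 5.1.

If $p=0$, then $\lambda q=\sum_u\lambda_uu$ for nonnegative weights of total one. Since $q\notin K$, the weight $\lambda$ is zero. By (5), $K$ contains a line $\mathbb Rw$ with $w\in U$. This cannot happen if $K$ is pointed, and in particular if $U$ is empty.

For the remaining cones, use induction on $|U|$. Let $P$ be the orthogonal projection of $L$ along $w$. It moves each vector by an element of $\mathbb Rw\subseteq K$, so $PU\subseteq K$ and $Pq\notin K$. Since $Pw=0$, the induction hypothesis applies to $PU\setminus\{0\}$ and $Pq$, and gives a vector $v'$. As $P$ is symmetric, $v=Pv'$ works for $U$ and $q$. □

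The last paragraph is needed only outside the metric domain, so the main theorem does not use it.

### 5.3 Exact relation equivalence

**Theorem 5.3 (Relation equivalence; PS Theorem 7.2).** *For any finite reward families $R$ and $S$,*

$$K_R=K_S\iff C_R=C_S\iff{\succeq_R}={\succeq_S}.$$

*Proof.* The two forward implications are the definition of $C_R$ and equation (2).

Suppose $K_R\ne K_S$. After exchanging the families if necessary, some $q\in U_R$ lies outside $K_S$. Lemma 5.2 gives $v\in C_S\setminus C_R$. The policy $\pi$ of lemma 4.1 then satisfies $\pi\succeq_S\pi_0$ but not $\pi\succeq_R\pi_0$. □

Strict dominance is the asymmetric part of the weak relation, so the cone determines it as well.

## 6 Pareto-STARC

### 6.1 Extreme rays from the triangle inequality

**Lemma 6.1 (Longest representation).** *Let $U$ be a finite nonempty set of unit vectors whose cone $K$ is pointed. Then $E(K)\subseteq U$ and $K=\operatorname{cone}E(K)$.*

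*Proof.* If $e\in E(K)$ is written as a nonnegative combination of $U$, each nonzero term is a positive multiple of $e$. Hence $e\in U$.

Given $x\in K$, choose a representation $x=\sum_u\lambda_uu$ with $\lambda\ge0$ and with $\sum_u\lambda_u$ as large as possible. The maximum exists by compactness, because $\|x\|\ge\operatorname{dist}(0,\operatorname{conv}U)\sum_u\lambda_u$ and the distance is positive by (5).

Suppose $\lambda_w>0$ and $w=y+z$ with $y,z\in K$. Write $y$ and $z$ as nonnegative combinations of $U$. Their coefficients total at least $\|y\|+\|z\|$. Substituting these combinations for $w$ cannot increase $\sum_u\lambda_u$, so

$$\|y\|+\|z\|\le1=\|y+z\|.$$

Equality in the triangle inequality makes $y$ and $z$ nonnegative multiples of $w$. Thus every $w$ with $\lambda_w>0$ lies in $E(K)$. □

### 6.2 Margin representation

**Theorem 6.2 (Margin identity; PS Theorem 8.5).** *On the metric domain,*

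$$d_{\mathrm{PSTARC}}(R,S)=\max_{v\in L,\ \|v\|=1}|m_R(v)-m_S(v)|. \tag{6}$$

*Proof.* For $b\in B_R$, equation (4) with $X=E(K_S)-b$ reads

$$\operatorname{dist}(b,B_S)=\max_{\|v\|\le1}\big(m_S(v)-b^\top v\big).$$

Maximize over $b$. Since $\min_{b\in B_R}b^\top v=m_R(v)$,

$$\sup_{b\in B_R}\operatorname{dist}(b,B_S)=\max_{\|v\|\le1}\big(m_S(v)-m_R(v)\big).$$

Exchange $R$ and $S$ and take the larger value. By positive homogeneity, the maximum of $|m_R-m_S|$ over the unit ball is attained on the unit sphere. □

### 6.3 Metric and zero set

**Theorem 6.3 (Main theorem; PS Theorem 8.2).** *On the metric domain, $d_{\mathrm{PSTARC}}$ is a pseudometric, and*

$$d_{\mathrm{PSTARC}}(R,S)=0\iff K_R=K_S\iff{\succeq_R}={\succeq_S}.$$

*It is therefore a metric on the classes of families that share a Pareto relation.*

*Proof.* Equation (6) expresses $d_{\mathrm{PSTARC}}$ as a uniform distance between functions, so it is a pseudometric. The bodies are closed, so the distance vanishes exactly when $B_R=B_S$.

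The cone determines the body by definition. The body determines the cone because $K_R=\operatorname{cone}B_R$ by lemma 6.1. This proves the first equivalence, and the second is theorem 5.3. □

### 6.4 Scalar reduction and selector certificates

**Corollary 6.4 (PS Theorems 8.3, 9.1, and 9.3).** *Let $R$ and $S$ lie in the metric domain, and put $d=d_{\mathrm{PSTARC}}(R,S)$.*

1. *If both families are singletons, then $d=2\sin(\theta/2)$, where $\theta$ is the angle between their projections.*
2. *Every unit $v\in L$ satisfies $m_R(v)\ge m_S(v)-d$. If $m_S(v)>d$, then $v$ strictly improves every nonconstant objective of $R$.*
3. *Every unit $v\in L$ with $m_S(v)\ge0$ has reversal loss $[-m_R(v)]_+\le d$.*

*Proof.* In the first case, each body is a single unit vector, and $d$ is the length of the chord between them. The inequalities follow from (6). If $m_R(v)>0$, then $u^\top v>0$ for every $u\in U_R$, since lemma 6.1 writes $u$ as a nonzero nonnegative combination of $E(K_R)$. □

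## 7 Comparison and Limitations

### 7.1 Dependency ledger

| Fact invoked without proof in PS | Place in PS | Treatment here |
|---|---|---|
| A nonempty convex set has a relative-interior point | Section 4.2, Lemma 4.3 | Not needed; the uniform policy is used |
| Finitely generated cones are closed | Theorem 7.2 | Not needed |
| Bipolar theorem | Theorem 7.2 | Lemma 5.1 applied to $U\cup\{-q\}$ |
| Extreme rays generate a pointed cone | Section 8.2 | Proved by the triangle inequality |
| Hausdorff distance obeys the triangle inequality | Theorem 8.2 | Read off from (6) |
| Support-function formula | Theorem 8.5 | Lemma 5.1 applied to $E(K_S)-b$ |

The proof in PS is the only earlier proof of the full theorem known to me. A stronger baseline is that proof with its citations replaced by short published arguments.

- With Kager's argument, one needs a closedness lemma in addition to the nearest-point calculation.
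- With Bartl's argument, one needs an induction even for pointed cones, and a separate Euclidean argument for the margin identity.
- With the argument of Naiman and Scheinerman, one needs Gordan's theorem, a decomposition lemma for nonpointed cones, and the support-function formula.

Here the nearest-point calculation is done once and serves both purposes, and the main theorem needs no induction. The gain over the third route is the smallest, since its pointed case is the one used here.

### 7.2 What cannot be removed

Theorem 5.3 contains Farkas' lemma, so every proof of it must establish or cite something of that strength.

To see this, take one state and $n+1$ actions. Then $L$ is the $n$-dimensional space of vectors with coordinate sum zero. Let $a_1,\dots,a_k,q\in L$, and suppose that $q^\top v\ge0$ for every $v\in L$ with all $a_i^\top v\ge0$. The families $(a_1,\dots,a_k)$ and $(a_1,\dots,a_k,q)$ have the same Pareto relation, so the theorem gives $q\in\operatorname{cone}\{a_1,\dots,a_k\}$.

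### 7.3 Scope

The comparison counts everything that must be proved. If the six facts in the ledger are granted, the proof in PS is also short. The metric domain is unchanged. The maximin results of PS form a separate branch and are not treated.

## Conclusion

The Pareto-STARC theorem follows from a normalized flow and two extremal choices. A shortest vector finds the step on which unequal cones disagree and computes the distance between their bodies. A longest representation recovers each cone from its extreme rays. Normalizing the flow turns the step into a policy.
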